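\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\load}{\mathsf{load}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\ball}{\mathsf{ball}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ckmed}{\textsc{Colorful $k$-Median}}
\newcommand{\ckmeans}{\textsc{Colorful $k$-Means}}
\newcommand{\ckz}{\textsc{Colorful $(k,z)$-Clustering}}

\begin{document}

\title{Approximation Schemes for Colorful Clustering with Few Colors:\\
$k$-Means in Doubling Metrics and $k$-Median in Minor-Free Metrics}
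\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In colorful clustering, the input points are divided into $\ell$ color classes. One must choose $k$ centers and discard at most $m_t$ outliers from each class $t$, so that the remaining points have minimum clustering cost. We give randomized $(1+\eps)$-approximation algorithms that respect $k$ and every outlier budget exactly, and run in polynomial time for every fixed $\ell$ and $\eps$. They apply to \ckmed\ and \ckmeans\ in metrics of bounded doubling dimension, including Euclidean spaces of fixed dimension, and to \ckmed\ in graphs that exclude a fixed minor. The running time is $f(\eps,\ell)\cdot\prod_t(m_t+1)^{O(1)}\cdot n^{O(1)}$, so neither $k$ nor the number of outliers has to be small. The resulting exponent $O(\ell)$ is optimal up to a constant factor under the randomized Exponential Time Hypothesis, even on the line.
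\end{abstract}

\section{Introduction}

Discarding outliers protects a clustering from noise~\cite{CKMN}. When the data consist of several groups, however, the cheapest way to use an outlier budget may be to discard one small group entirely. The \emph{colorful} model prevents this by giving each group its own budget.

In \ckmed, we are given clients $X=X_1\uplus\dots\uplus X_\ell$ and facilities $F$ in a metric space, and integers $k,m_1,\dots,m_\ell$. We look for at most $k$ centers $C\subseteq F$ and outlier sets $Y_t\subseteq X_t$ with $|Y_t|\le m_t$ that minimize
\[
\sum_{t=1}^{\ell}\ \sum_{p\in X_t\setminus Y_t} d(p,C).
\]
Summing $d(p,C)^z$ instead gives \ckz. The case $z=2$ is \ckmeans.

Agrawal, Inamdar, Saurabh and Xue~\cite{AISX} reduced clustering with outliers to its outlier-free version, losing only $\eps$ in the approximation ratio, and extended their reduction to \ckmed. In doubling and minor-free metrics, their approach gives the ratio $1+\eps$. Its running time is exponential in the total number of outliers $m=\sum_t m_t$, and they asked whether such a dependence on $m$ is needed. We study this question for the colorful problem in those two families of metrics.

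Several colors make the problem rigid. Clients placed on top of the facilities can force the centers to satisfy an exact subset-sum equation (see Section~\ref{sec:lower}), so that moving, adding or removing a single center may ruin a solution. Most approximation schemes for these metrics are analyzed through exactly such changes~\cite{CKM,FRS,CFS}.

\paragraph{Our Results.}
Let $n$ be the instance size, and let $M=\prod_{t}(m_t+1)$. We obtain the following randomized algorithms. Both open at most $k$ centers and respect every budget $m_t$.
\begin{itemize}
\item A $(1+\eps)$-approximation for \ckz, for every fixed integer $z\ge1$, in metrics of fixed doubling dimension. It runs in time $f(\eps,\ell)\cdot M^4\cdot n^{O(1)}$ (Theorem~\ref{thm:doubling}).
\item A $(1+\eps)$-approximation for \ckmed\ in edge-weighted graphs that exclude a fixed minor, such as planar graphs. It runs in time $f(\eps,\ell)\cdot M^6\cdot n^{O(1)}$ (Theorem~\ref{thm:minor}).
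\end{itemize}
For fixed $\ell$, these are polynomial-time approximation schemes whose exponent does not depend on $\eps$. For arbitrary $\ell$, they are FPT in $m$ and $\eps$, with no restriction on $k$: after merging the classes with budget zero, we have $\ell\le m+1$ and $M\le 2^m$. Under the randomized Exponential Time Hypothesis (ETH), every finite approximation ratio requires time $n^{\Omega(\ell)}$, even on the line (Theorem~\ref{thm:lower}).

Section~\ref{sec:ext} extends the schemes to freely placed centers in Euclidean spaces of fixed dimension, to a fixed number of overlapping colors, and to a fixed number of linear constraints on the centers with polynomially bounded integer coefficients. We do not obtain a scheme for \ckmeans\ in minor-free graphs.

\paragraph{Our Techniques.}
Both algorithms use dynamic programming over a hierarchical partition, and their analysis never changes the optimal centers. The difficulty is that a cut at a large scale may separate a client from a very close center.

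We first separate the budgets from the cost. We gather copies of the clients of each color at well-separated random \emph{pivots}, and never cut a small ball around a pivot. This gathering is unbiased. As a result, in expectation, the inliers whose copies are unprotected are no more numerous than the nearby outliers that could replace them. A random partition cuts only a small fraction of the unprotected copies, so the budgets survive exactly. It then remains to approximate a cost in which distances are capped.

In a doubling metric, we arrange that every part containing a dense ball also has a comparably dense ball in its interior. If such a part has no center, then its interior clients were already expensive, and they pay for the damage. We can protect only a constant number of density classes at each scale, whereas densities range from $1$ to $n$. However, the cost of the optimal solution in the cell being cut determines which classes matter. We let the dynamic program choose an estimate of this cost in every cell. The estimates can be made almost monotone down the hierarchy, so only polynomially many cells arise.

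That argument needs a packing bound, which minor-free metrics lack. There we split each distance into ranges, and measure each range at a different pivot. All but two of the ranges of a color can share one outlier budget, which keeps the dynamic program polynomial.

\paragraph{Related Work.}
The colorful model was introduced for $k$-\textsc{Center}~\cite{BIPV}, which has constant-factor approximations for fixed $\ell$~\cite{AAKZ,JSS}. For \ckmed\ in general metrics, Gupta, Moseley and Zhou~\cite{GMZ} gave a pseudo-approximation that opens additional centers, and~\cite{AISX} obtained the ratio $1+2/e+\eps$ in time FPT in $k$ and $m$. Jaiswal and Kumar~\cite{JK} reduce the problem to $((k+m)\ell/\eps)^{O(m)}$ outlier-free instances.

Without outliers, approximation schemes are known in both families that we consider~\cite{CKM,FRS,CFS}. For one color, the schemes of~\cite{FKRS} open $(1+\eps)k$ centers, and those of~\cite{CFS,CKSS} discard $(1+\eps)m$ outliers. For the median objective in the Euclidean plane, the scheme of Arora, Raghavan and Rao~\cite{ARR} keeps the optimal centers, so adding counters to it handles fixed $\ell$. Embeddings that preserve all distances in expectation~\cite{Talwar,CLPP,Le} also keep the centers. However, their treewidth is at least logarithmic, which makes the standard dynamic program quasi-polynomial, and they do not preserve squared distances. Apart from the median objective in the Euclidean plane, we know of no earlier polynomial-time approximation scheme for $\ell\ge2$ in Euclidean, doubling or planar metrics.

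Several of our tools have precedents. The pivot process is that of Ailon, Charikar and Newman~\cite{ACN}. Anegg, Vargas Koch and Zenklusen~\cite{AVZ} preserve colorful coverage at a single scale by coarsening a partition one color at a time. Portals come from~\cite{ARR,Talwar}, and Kolliopoulos and Rao~\cite{KR} used a dissection that adapts to the solution. Random shifting goes back to Baker~\cite{Baker}, and was applied to distance scales in facility location in~\cite{CPP}. Our dynamic program rounds distances as in~\cite{KLP}.

\section{Preliminaries}

\paragraph{Basic notions.}
Let $(\Gamma,d)$ be a finite metric space. We write $\ball(v,r)$ for a closed ball, and set $d(v,\emptyset)=\infty$. The space has \emph{doubling dimension} at most $D$ if every subset can be partitioned into at most $2^D$ sets of at most half its diameter. A set of diameter at most $r'$ then splits into at most $(2r'/r)^D$ sets of diameter at most $r$, for every $r\le r'$. A \emph{$K_h$-minor-free metric} is given as a connected $K_h$-minor-free graph $G$ on $\Gamma$ with positive edge lengths. Logarithms are binary.

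\begin{proposition}[\cite{GKL,KPR}]\label{prop:partition}
Let $(\Gamma,d)$ have doubling dimension at most $D$, or be $K_h$-minor-free. There is an integer $\alpha\ge1$, depending only on $D$ or $h$, with the following property. For every $L>0$, one can sample in polynomial time a partition of $\Gamma$ into sets of diameter at most $L$ that separates any two given points $v,v'$ with probability at most $\alpha\, d(v,v')/L$.
\end{proposition}

\paragraph{Colorful clustering.}
We have $F\subseteq\Gamma$, and every client is located at a point of $\Gamma$. Several clients may share a point. Let $n=|\Gamma|+|X|$, and assume $m_t\le|X_t|$. For $C\subseteq F$, let $\cost(C)$ be the sum, over all colors $t$, of the $|X_t|-m_t$ smallest values of $d(p,C)^z$ with $p\in X_t$.

Fix an optimal solution $C^*$, of cost $\opt$, and write $d_p=d(p,C^*)$. Its \emph{inliers} of color $t$ form a set $N_t$ of $|X_t|-m_t$ clients. Let $\lambda_t=\max_{p\in N_t}d_p$, with $\lambda_t=0$ if $N_t$ is empty. Then
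\begin{equation}\label{eq:inlier}
p\in X_t\ \text{ and }\ d_p<\lambda_t\quad\Longrightarrow\quad p\in N_t .
\end{equation}
Constants in $O(\cdot)$ may depend on $\ell$, $z$, $D$ and $h$, except that the exponent in $n^{O(1)}$ depends at most on $z$, $D$ and $h$. We assume that $\eps$ is small enough in terms of these constants.

We guess a number $\Delta>0$ such that $U=\Delta^z\ge\opt$. If $\opt>0$, we also require $U\le2^z\opt$. Such a $\Delta$ is among the $O(n^2\log n)$ numbers $2^e d(v,v')$ with $0\le e\le\lceil\log n\rceil$. If $\opt=0$, we let $\Delta$ be the smallest nonzero distance. In both cases, it suffices to find a solution of cost $\opt+O(\eps)U$ with probability at least $1/2$. Rescaling $\eps$ and repeating then gives a $(1+\eps)$-approximation with high probability.

\paragraph{Random pivots.}
A \emph{$\sigma$-pivot map} $q:P\to P$ of a client set $P$ is drawn as follows. While some client is unassigned, choose an unassigned client $p'$ uniformly at random, and set $q(p)=p'$ for every unassigned $p$ with $d(p,p')\le\sigma$. The chosen clients are the \emph{pivots}. Their pairwise distances exceed $\sigma$.

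\begin{lemma}\label{lem:unbiased}
For every function $g:P\to\mathbb{R}$, we have $\E\sum_{p\in P}g(q(p))=\sum_{p\in P}g(p)$.
\end{lemma}
\begin{proof}
As long as $p$ and $p'$ are both unassigned, they are equally likely to be chosen next. Hence $\Pr[q(p)=p']=\Pr[q(p')=p]$. Summing over $p$ gives $\E|q^{-1}(p')|=1$.
\end{proof}

\begin{lemma}\label{lem:cover}
Fix $N\subseteq P$, and let $N^+$ be the set of clients of $P$ within distance $\sigma$ of $N$. Suppose that, after $q$ is drawn, a random experiment declares each pivot in $q(N^+)$ \emph{bad} with conditional probability at most $\eta$. Then, with probability at least $1-\eta$, at least $|N|$ clients of $N^+$ have a pivot that lies in $N$ or is not bad.
\end{lemma}
\begin{proof}
All clients with $q(p)\in N$ belong to $N^+$, and their expected number is $|N|$ by Lemma~\ref{lem:unbiased}. Thus the expected number of clients of $N^+$ with a pivot outside $N$ is $|N^+|-|N|$. Let $Y$ count those among them whose pivot is bad. Then $\E Y\le\eta(|N^+|-|N|)$, and so $\Pr[Y>|N^+|-|N|]\le\eta$. This also holds when $N^+=N$, since then $Y=0$.
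\end{proof}

\paragraph{Portal trees and menus.}
A \emph{portal tree} of width $w$ is a rooted tree $T$ whose leaves are the points of $\Gamma$. Every node has at most $w$ \emph{portals}, and a leaf is its own only portal. Every portal of a node is joined to every portal of its parent by an edge of nonnegative length. We require that every path between two leaves $v,v'$ has length at least $d(v,v')$. A \emph{route} from $v$ to $v'$ is a path that uses one portal from each node on the tree path from $v$ to $v'$. Let $d_T(v,v')$ be the length of a shortest route.

A \emph{menu} describes many portal trees at once. It is a tree as above that may also contain \emph{choice nodes}. A \emph{realization} replaces each choice node by the subtree of one of its children, and every realization must be a portal tree.

The leaves of a menu carry \emph{requests}. A request is a nondecreasing, efficiently computable function $\phi:[0,\infty]\to[0,\infty]$. Each request belongs to at most one \emph{pool}, and each pool has an integer budget. A \emph{solution} consists of a realization $T$, a set $C\subseteq F$ with $|C|\le k$, and a set of \emph{dropped} requests. Only requests in pools may be dropped, and the number dropped from a pool may not exceed its budget.

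The \emph{true value} of a solution is the sum of $\phi(d(v,C))$ over its remaining requests, where $v$ is the leaf carrying $\phi$. Given $u>0$, its \emph{routed value} is the sum of their \emph{payments}
\[
\phi\big((1+\eps)\,d_T(v,C)+u\big).
\]

\begin{lemma}\label{lem:dp}
Consider a menu of width $w$ and depth $H$, with pool budgets $b_1,b_2,\dots$. Suppose that all requests are constant on $(R,\infty]$, where $R\ge 2u$. One can find a solution whose true value is at most the minimum routed value, in time
$(H\log(HR/u)/\eps)^{O(w)}\cdot\prod_i(b_i+1)^2$
times a polynomial in the size of the menu.
\end{lemma}
\begin{proof}
Add $u_0=u/(4H)$ to every edge length. The allowed \emph{labels} are $0$, $\infty$, and the numbers $u_0(1+\eps/(4H))^e\le R$ for integers $e\ge0$. A labeling $\tau$ of the portals of a realization is \emph{valid} for $C$ if every portal $x$ with a finite label is a leaf in $C$ or has a \emph{witness}. A witness is a neighbor $y$ with $\tau(x)\ge\tau(y)+\mathrm{length}(xy)$. Following witnesses decreases the label and ends in $C$. Hence a valid labeling has $\tau(v)\ge d(v,C)$ at every leaf.

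Conversely, measure a path from $C$ by rounding its length up to a label after each edge. Let $\tau(x)$ be the least measure of a path to $x$. This labeling is valid. A route has at most $2H$ edges, so $\tau(v)\le(1+\eps)d_T(v,C)+u$ whenever the right side is at most $R$. Since requests are constant beyond $R$, the value $\phi(\tau(v))$ never exceeds the payment. It therefore suffices to minimize $\sum\phi(\tau(v))$ over all solutions and valid labelings.

We do so bottom-up. A state of a node records the labels of its portals, which of them still need a witness, the number of centers below it, and the number of requests dropped below it from each pool. At a leaf, we drop the most expensive requests of each pool. At any other node, we add the children one at a time, trying every alternative of a choice node. A portal of the child that still needs a witness must have one in the parent. The child may supply witnesses to the parent, and the counters and values add up. At the root, we take the best state in which no witness is missing and all counters are within their bounds.
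\end{proof}

We call a menu \emph{sound} if, for every solution, $\cost(C)$ is at most its true value plus $\eps U$.

\begin{observation}\label{obs:goal}
Suppose that a random menu is always sound. Suppose also that, on an event $\cE$ of probability $1-O(\eps)$, it has a solution with centers $C^*$ and routed value $V$, where $\E[V\mathbf{1}_\cE]\le\opt+O(\eps)U$. Then Lemma~\ref{lem:dp} yields centers of cost $\opt+O(\eps)U$ with probability at least $1/2$.
\end{observation}
\begin{proof}
By soundness, $(V-\opt+\eps U)\mathbf{1}_\cE$ is nonnegative. Its expectation is $O(\eps)U$. On $\cE$, the computed centers cost at most $V+\eps U$. The claim follows from Markov's inequality.
\end{proof}

\section{Colorful Clustering in Doubling Metrics}

This section treats all powers of the distance, and in particular \ckmeans.

\begin{theorem}\label{thm:doubling}
Fix integers $D,z\ge1$. There is a randomized algorithm that, with high probability, finds a $(1+\eps)$-approximation for \ckz\ in metrics of doubling dimension at most $D$. Its running time is $f(\eps,\ell)\cdot M^4\cdot n^{O(1)}$, where $M=\prod_t(m_t+1)$.
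\end{theorem}

We first describe how to cut one cell, then assemble the cuts into a menu, and finally exhibit a good realization. We use the constants
\[
e^*=4(D+2),\qquad s^*=\ell(e^*+2),\qquad \omega=30^{s^*+1},\qquad \kappa=(4\alpha\omega)^4,
\]
and the scales $r_j=\kappa^j\eps\Delta/n$. Let $g$ be the least integer with $\kappa^{-g/2}\le\eps$, and let $J^*$ be the least $j$ with $r_j\ge\Delta$.

For each color, we guess the least $J_t\ge0$ with $r_{J_t}\ge\lambda_t$. Since $J_t\le J^*$, there are $O(\log(n/\eps))^\ell\le f(\eps,\ell)\cdot n$ guesses in total. We then draw a $(30^t r_{J_t})$-pivot map $q_t$ of $X_t$.

\subsection{Cutting a Cell}

A \emph{cell of level $i$} is a set $A\subseteq\Gamma$ of diameter at most $r_i$. Given such a cell with $i\ge1$ and a \emph{price} $Z>0$, we partition it as follows.

We maintain a map $\pi:A\to\Gamma$, initially the identity, and perform rounds $j=0,\dots,i-2$. For round $j$ and $0\le e\le e^*$, define
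\[
\theta_{j,e}=\frac{Z}{r_j^z}\,\kappa^{(i-j)(1-e/4)},\qquad
S_{t,j,e}=\big\{p\in X_t\cap A:\ |X_t\cap A\cap\ball(p,r_j)|\ge\theta_{j,e}\big\}.
\]
The round has steps $s=1,\dots,s^*$, each of which uses a set $S$. Step $t\le\ell$ uses the pivots $q_t(X_t)$ if $J_t=j$, and the empty set otherwise. The remaining steps use the sets $S_{t,j,e}$ in any order.

In step $s$, let $\varrho=30^s r_j$, and take a maximal subset $S'\subseteq S$ with pairwise distances greater than $\varrho$. Every image $\pi(v)$ within distance $2\varrho$ of $S'$ is moved to its nearest point of $S'$, with a fixed rule for ties.

The round ends with a \emph{random step}. We apply Proposition~\ref{prop:partition} with $L=r_{j+1}/4$, and move every image to a fixed point of its part.

Let $\cP_0$ be the partition of $A$ into singletons, and let $\cP_{j+1}$ consist of the fibers of $\pi$ after round $j$. Equal images remain equal, so each partition coarsens the previous one. The \emph{children} of $A$ are the parts of $\cP_{i-1}$.

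\begin{lemma}\label{lem:cut}
For every price, the following hold.
\begin{enumerate}
\item The parts of $\cP_j$ have diameter at most $r_j$.
\item A part of $\cP_{j+1}$ that meets $S_{t,j,e}$ contains $A\cap\ball(v,2r_j)$ for some $v\in S_{t,j,e}$.
\item If $J_t\le i-2$ and $v\in q_t(X_t)$, then $A\cap\ball(v,2r_{J_t})$ lies in one child.
\item Let $v,v'\in A$, $j\le i-1$ and $d(v,v')\le r_j$. Conditioned on the rounds before round $j$, the points $v,v'$ end in different children with probability at most $\kappa^{-3(i-1-j)/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show by induction that the displacement $\max_v d(v,\pi(v))$ is at most $r_j/2$ before round $j$. If it is at most $\varrho/10$ before a step, then it is at most $2.1\varrho\le30\varrho/10$ afterwards. Thus it is at most $\omega r_j/10$ before the random step, and at most $r_{j+1}/2$ after it. This proves the first item.

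Consider a step and a point $v\in S'$. The images of $A\cap\ball(v,2r_j)$ are within $2r_j+\varrho/10<\varrho/2$ of $v$, so they all move to $v$. The image of a point of $S\cap A$ is within $1.1\varrho$ of $S'$, so it moves to some point of $S'$. This proves the second item. The third follows because $S'=S$ in a step that uses pivots.

Finally, before the random step of any round $j'\ge j$, the images of $v$ and $v'$ are at distance at most $\omega r_{j'}$. Whatever happened earlier, they remain distinct with probability at most $4\alpha\omega/\kappa=\kappa^{-3/4}$.
\end{proof}

\subsection{The Menu}

Let $I=J^*+g+2+\lceil\log_\kappa n\rceil$. Join two points of $\Gamma$ if their distance is at most $r_{J^*+1}$. The connected components have diameter at most $r_I$. They are the cells of level $I$, and they hang below a root with one arbitrary point as its portal.

A cell $A$ of level $i\ge1$ is a choice node. It has one alternative for each allowed price
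\[
Z=2^{y}\cdot\frac{|A|\,U}{nI},\qquad y\in\{0,1,\dots,\lceil\log(n^2I)\rceil\}.
\]
An exponent $y$ is allowed if $i=I$, or if $y\ge y'-1$, where $y'$ is the exponent chosen for the parent cell. In each alternative, we cut $A$ with that price and fresh randomness, and recurse on its children. Cells of level $0$ are singletons, and they are the leaves.

Going down from the root, the integer $y-i$ never decreases. Hence there are only $2^{2I}n^{O(1)}$ sequences of exponents. For a fixed sequence, the cells of each level are disjoint. The menu therefore has size $f(\eps,\ell)\cdot n^{O(1)}$.

The portals of a cell of level $i$ form a maximal subset with pairwise distances greater than $\kappa^{-2g}r_i$. Edge lengths are distances in $\Gamma$. The width is at most $(2\kappa^{2g})^D$. Routing through nearest portals gives
\begin{equation}\label{eq:route}
d_T(v,v')\le d(v,v')+8\kappa^{-2g}r_i\qquad\text{if $v,v'$ share a cell of level $i$ in $T$.}
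\end{equation}

Let $\Lambda_t=6r_{J_t+1}$. Each color $t$ has two pools of budget $m_t$, and each $p\in X_t$ contributes one request to each of them:
\begin{itemize}
\item a \emph{cost request} at $p$, with $\phi(x)=\min\{x,\Lambda_t\}^z$;
\item a \emph{coverage request} at $q_t(p)$, with $\phi(x)=0$ for $x\le5r_{J_t+1}$, and $\phi(x)=\infty$ otherwise.
\end{itemize}
We set $u=r_0$ and $R=6r_{J^*+1}$. By Lemma~\ref{lem:dp} and the bound $(\log n)^{O(w)}\le f(w)\cdot n$, the running time is as claimed in Theorem~\ref{thm:doubling}.

\begin{observation}
The menu is sound.
\end{observation}
\begin{proof}
Consider a solution of finite true value. Since $d(p,q_t(p))\le r_{J_t+1}$, the coverage requests show that at least $|X_t|-m_t$ clients of color $t$ are within $\Lambda_t$ of $C$. Capping distances at $\Lambda_t$ thus leaves the $|X_t|-m_t$ smallest ones unchanged.
\end{proof}

\subsection{Choosing the Prices}

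For a client $p$ in a cell $A$ of level $i$, let $d_A(p)=d(p,C^*\cap A)$. Call a pair $(t,j)$ \emph{relevant} for $A$ if $0\le j\le\min\{i-g-2,\ J_t-3\}$. Define
\[
n_{t,j}(A)=|\{p\in N_t\cap A: d_A(p)>r_j\}|,\qquad
\load(A)=\sum_{(t,j)\text{ relevant}}\kappa^{-(i-j)/2}\,r_j^z\,n_{t,j}(A).
\]
The next lemma shows that a cut does little harm if its price is about the load of the cell.

\begin{lemma}\label{lem:onecut}
Cut $A$ with a price $Z\ge\load(A)$. Let $(t,j)$ be relevant, and let $x=\kappa^{i-j}$. Let $Y$ count the clients $p\in N_t\cap A$ with $d_A(p)\le r_{j+1}<d_{A'}(p)$, where $A'$ is the child containing $p$. Then
\[
r_{j+1}^z\,\E Y=O\big(x^{-1/2}\,r_j^z\,n_{t,j}(A)+Z/x\big).
\]
\end{lemma}
\begin{proof}
Call $p\in N_t\cap A$ \emph{stranded} if $d_A(p)\le r_{j+1}$ and its part in $\cP_{j+1}$ contains no center of $C^*$. A client counted by $Y$ is stranded, and the cut separates it from its nearest center in $A$. Conditioned on rounds $0,\dots,j$, this separation has probability $O(x^{-3/4})$ by Lemma~\ref{lem:cut}(4). It therefore suffices to show that the number of stranded clients is always
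\begin{equation}\label{eq:stranded}
O\big(x^{1/4}\,n_{t,j}(A)+Z/(x\,r_j^z)\big).
\end{equation}

Split $A$ into at most $(2x)^D$ sets of diameter at most $r_j$. If one of them contains a client of color $t$ outside $S_{t,j,e^*}$, then it contains fewer than $\theta_{j,e^*}$ clients of that color. So at most $(2x)^D\theta_{j,e^*}=2^DZ/(xr_j^z)$ stranded clients lie outside $S_{t,j,e^*}$.

Now let $Q\in\cP_{j+1}$ contain a stranded client and meet $S_{t,j,e^*}$. Every client $p\in Q\cap X_t$ has $d_p\le2r_{j+1}\le r_{J_t-1}<\lambda_t$, and is an inlier by~\eqref{eq:inlier}. Let $e$ be the least index such that $Q$ meets $S_{t,j,e}$. By Lemma~\ref{lem:cut}(2), $Q$ contains $A\cap\ball(v,2r_j)$ for some $v\in S_{t,j,e}$. Since $Q$ has no center, every client $p\in X_t\cap A\cap\ball(v,r_j)$ has $d_A(p)>r_j$. Thus $Q$ contributes at least $\theta_{j,e}$ to $n_{t,j}(A)$.

From $Z\ge\load(A)$ we get $n_{t,j}(A)\le Zx^{1/2}/r_j^z<\theta_{j,0}$, so $e\ge1$. Split $Q$ into at most $(2\kappa)^D$ sets of diameter at most $r_j$. As $Q$ misses $S_{t,j,e-1}$, we have
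\[
|Q\cap X_t|\le(2\kappa)^D\theta_{j,e-1}=(2\kappa)^Dx^{1/4}\theta_{j,e}.
\]
Summing over the disjoint parts $Q$ proves~\eqref{eq:stranded}.
\end{proof}

We define a realization $T$ top-down. In each cell $A$, we select the least allowed price $Z_A$ that is at least $\load(A)$. It exists because $\load(A)\le nU$. The selection depends only on earlier cuts, so Lemmas~\ref{lem:cut} and~\ref{lem:onecut} apply to each selected cut, conditioned on the past.

If $A$ has the parent cell $A^\uparrow$, then
\[
Z_A\le\frac{|A|\,U}{nI}+\frac{|A|}{2|A^\uparrow|}\,Z_{A^\uparrow}+2\,\load(A).
\]
At level $I$, the middle term is absent. Summing over the cells of $T$ of positive level gives
\begin{equation}\label{eq:prices}
\sum_AZ_A\le2U+4\sum_A\load(A).
\end{equation}
Moreover, let $d(v,v')\le r_j$ with $j\le J^*+1$. Summing Lemma~\ref{lem:cut}(4) over the levels shows that, conditioned on the pivots,
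\begin{equation}\label{eq:sep}
\Pr[\text{$v,v'$ lie in different cells of level $j+g$}]=O(\kappa^{-3g/4})=O(\eps).
\end{equation}

For $1\le j\le J_t-2$, call $p\in N_t$ \emph{$j$-displaced} if $d_p\le r_j<d_A(p)$, where $A$ is its cell of level $j+g$. Let $\Phi$ be the sum of $r_j^z$ over all pairs $(p,j)$ such that $p$ is $j$-displaced.

\begin{lemma}\label{lem:displaced}
$\E\Phi=O(\eps)U$.
\end{lemma}
\begin{proof}
For an inlier $p$, the distance $d_A(p)$ equals $d_p$ at level $I$, and never decreases on the way down. If $p$ is $(j+1)$-displaced, then this distance passes $r_{j+1}$ in the cut of a cell of level at least $j+g+2$. The pair $(t,j)$ is relevant for that cell. Lemma~\ref{lem:onecut} and~\eqref{eq:prices} therefore give
\[
\E\Phi=O\Big(\E\sum_A\big(\load(A)+\eps Z_A\big)\Big)=O\Big(\eps U+\E\sum_A\load(A)\Big).
\]
Next, we bound the loads in terms of $\Phi$. Suppose that $p$ is counted in $n_{t,j}(A)$ for a relevant pair. Then $j=0$, or $d_p>r_j$, or $p$ is $j$-displaced. Over all levels, the pair $(p,j)$ adds at most $r_j^z\sum_{i\ge j+g+2}\kappa^{-(i-j)/2}=O(\eps)r_j^z$ to the loads. Hence
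\[
\sum_A\load(A)=O(\eps)\big(nr_0^z+\opt+\Phi\big)=O(\eps)(U+\Phi).
\]
Thus $\E\Phi\le O(\eps)(U+\E\Phi)$. Since $\Phi$ is bounded and $\eps$ is small, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doubling}]
We verify the hypothesis of Observation~\ref{obs:goal} for the realization $T$.

\emph{Coverage requests.} Apply Lemma~\ref{lem:cover} to $q_t$ and $N=N_t$. A pivot in $q_t(N^+)$ is within $r_{J_t+1}$ of $C^*$. Declare it bad if it does not share a cell of level $J_t+1+g$ with its nearest center. By~\eqref{eq:sep}, this has probability $O(\eps)$. By Lemma~\ref{lem:cut}(3), a pivot in $N_t$ is never bad. By~\eqref{eq:route}, a pivot that is not bad has a route of length at most $2r_{J_t+1}$ to $C^*$, so its requests pay nothing. Hence, with probability $1-O(\eps)$, every color has at least $|N_t|$ coverage requests that pay nothing. This is the event $\cE$, and we drop the other coverage requests.

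\emph{Cost requests.} We drop those of the optimal outliers. For $p\in N_t$, let $j_p$ be the least $j\ge1$ with $d_p\le r_j$. Note that the values $r_{j_p}^z$ sum to $O(U)$ over all inliers. If $p$ shares a cell of level $j_p+g$ with its nearest center, then~\eqref{eq:route} gives $d_T(p,C^*)^z\le d_p^z+O(\eps)r_{j_p}^z$.

The other case has probability $O(\eps)$ by~\eqref{eq:sep}. In that case, let $j\ge j_p$ be least such that $j>J_t-2$ or $p$ is not $j$-displaced. If $j>J_t-2$, then $\Lambda_t=O(r_j)$. Otherwise, $d_T(p,C^*)\le2r_j$ by~\eqref{eq:route}. Either way, $\min\{d_T(p,C^*),\Lambda_t\}^z=O(r_j^z)$. If $j>j_p$, then $p$ is $(j-1)$-displaced, and we charge this amount to $\Phi$. By Lemma~\ref{lem:displaced},
\[
\E\sum_t\sum_{p\in N_t}\min\{d_T(p,C^*),\Lambda_t\}^z\le\opt+O(\eps)U+O(\E\Phi)=\opt+O(\eps)U.
\]
Finally, $((1+\eps)x+u)^z\le(1+O(\eps))x^z+O(u^z/\eps^{z-1})$ and $nu^z/\eps^{z-1}\le\eps U$. So the payments satisfy the same bound.
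\end{proof}

\section{Colorful $k$-Median in Minor-Free Metrics}

We now turn to graphs. Throughout this section $z=1$, so $U=\Delta$.

\begin{theorem}\label{thm:minor}
Fix $h$. There is a randomized algorithm that, with high probability, finds a $(1+\eps)$-approximation for \ckmed\ in $K_h$-minor-free metrics. Its running time is $f(\eps,\ell)\cdot M^6\cdot n^{O(1)}$, where $M=\prod_t(m_t+1)$.
\end{theorem}

The following embedding supplies the portals.

\begin{proposition}[Filtser and Le~\cite{FL}]\label{prop:embed}
Let $G'$ be a $K_h$-minor-free graph with at most $n$ vertices and diameter at most $L$, and let $0<\delta<1$. In polynomial time, one can sample an edge-weighted graph $K$ with $V(G')\subseteq V(K)$ and treewidth $O_h(\delta^{-2}(\log\log n)^2)$ such that, for all $v,v'\in V(G')$,
\[
d_K(v,v')\ge d_{G'}(v,v')\quad\text{and}\quad \E\, d_K(v,v')\le d_{G'}(v,v')+\delta L .
\]
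\end{proposition}

Let $b=\lceil\max\{\eps^{-2},\tfrac1{10}\log\log n\}\rceil$ and $B=2^b$, so that $B^{10}\ge\log n$. Draw $\beta$ uniformly from $\{0,\dots,b-1\}$. For $i\in\mathbb{Z}$, define
\[
L_i=2^{-\beta}B^{i-1}\eps\Delta/n,\qquad \rho_i=\eps L_i,\qquad \sigma_i=10^{\ell+1}\rho_i,\qquad a_i=100\sigma_i .
\]
For small $\eps$, we have $1000L_{i-1}\le a_i\le L_i$.

For $x>0$, let $L(x)$ be the largest $L_i$ with $\rho_i<x$, and let $L(0)=0$. As $\beta$ varies, $L(x)$ runs through $b$ consecutive terms of a geometric sequence of ratio $2$, all below $x/\eps$. Therefore
\begin{equation}\label{eq:offset}
\E\,L(x)\le 2x/(\eps b)\le2\eps x .
\end{equation}
Let $I=O(\log n)$ be the least index with $\rho_I\ge\Delta$. After drawing $\beta$, we guess for each color the least $J_t\ge1$ with $\rho_{J_t}\ge\lambda_t$. Note that $J_t\le I$.

\subsection{The Hierarchy}

The only cell of level $I+1$ is $\Gamma$. For $s=I,I-1,\dots,0$, \emph{cut $s$} partitions every cell of level $s+1$ into cells of level $s$. If $J_t\ge3$, the cells of level $J_t-1$ are the \emph{blocks} of color $t$.

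Each $p\in X_t$ receives a pivot $q_i(p)$ of every level $1\le i\le J_t$. Level $i$ uses a $(5\cdot10^t\rho_i)$-pivot map, drawn as follows.
\begin{itemize}
\item For $i\in\{J_t-1,J_t\}$, the map is drawn on $X_t$ before any cut is made.
\item For $i\le J_t-2$, the maps are drawn right after cut $J_t-1$, separately in each block and in increasing order of $i$. Let $q_0$ be the identity. To obtain $q_i$, place each client $p$ at $q_{i-1}(p)$, draw a pivot map $q$ for these positions, and set $q_i=q_{i-1}\circ q$.
\end{itemize}
In both cases $d(p,q_i(p))\le\sigma_i$. In the second case, the identity of Lemma~\ref{lem:unbiased} holds for $q_i$ within each block, by induction. Also, for $2\le i\le J_t-2$, every pivot of level $i$ is a pivot of level $i-1$.

Cut $s$ \emph{protects} a pair $(i,t)$ if $i\le s$, its pivots have already been drawn, and either $i\ge s-10$ or $i=J_t$. There are at most $12\ell$ such pairs. For $i\le J_t-2$, a cell uses only the pivots of its own block.

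To cut a cell $A$, start with the identity map $\pi:A\to\Gamma$. Process the protected pairs in increasing order of $\varrho=10^t\rho_i$. For each pair, draw $r$ uniformly from $[\varrho,2\varrho]$, and move every image within distance $r$ of one of its pivots to that pivot. Finally, apply Proposition~\ref{prop:partition} with $L=L_s/2$, and group the points of $A$ by the parts containing their images.

\begin{lemma}\label{lem:mcut}
Cells of level $s\le I$ have diameter at most $L_s$. If cut $s$ protects $(i,t)$, it does not separate a pivot of level $i$ and color $t$ from any point of its cell within distance $\rho_i$. Conditioned on the past, cut $s$ separates two points $v,v'$ of a cell with probability $O(d(v,v')/L_s)$.
\end{lemma}
\begin{proof}
Successive values of $\varrho$ grow by a factor of at least $10$. So the displacement before a step is at most $2\varrho/9$, and the total displacement is at most $\sigma_s\le L_s/4$. This proves the first claim. A point within $\rho_i\le\varrho/10$ of a pivot has its image within $\varrho$ of that pivot, so the image moves there. This proves the second claim.

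For the third, consider two images at distance $x$ before a step. If $x\ge\varrho$, their new distance is at most $x+4\varrho\le5x$. If $x<\varrho$, only one pivot can affect them, since pivots are more than $5\varrho$ apart. Exactly one of the images then moves with probability at most $x/\varrho$, so their expected new distance is at most $3x$. Thus the final images have expected distance at most $5^{12\ell}d(v,v')$, and Proposition~\ref{prop:partition} applies.
\end{proof}

We turn the hierarchy into a portal tree $T$. Each cell $A$ is a node with one portal, an arbitrary point $x_A\in A$. The cells of level $I$ hang below the root, and the points of a cell of level $0$ hang below that cell. These edges have their lengths in $\Gamma$.

Now let $A$ have level $s+1$, where $0\le s<I$. The subgraph of $G$ induced by $\ball(x_A,2L_{s+1})$ has diameter at most $4L_{s+1}$, and preserves the distances within $A$. Apply Proposition~\ref{prop:embed} to it with $\delta=1/(4B^2)$. In the resulting graph $K$, join $x_A$ to the portal $x_{A'}$ of each child $A'$ by an edge of length $d(x_A,x_{A'})$.

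The graph $K$ has treewidth $w=O(B^4(\log\log n)^2)$. In time $2^{O(w)}n^{O(1)}$, we compute a tree decomposition of $K$ of width $O(w)$ and depth $O(\log n)$~\cite{Kor,BH}. Add $x_A$ to every bag, and make each bag a node whose portals are its vertices. Hang the root bag below $A$, and hang each child $A'$ below a bag containing $x_{A'}$. The lengths of all these edges are distances in $K$. Since $K$ does not shorten distances of $\Gamma$, this yields a portal tree.

Using the portals $x_A$ throughout gives
\begin{equation}\label{eq:samecell}
d_T(v,v')\le4L_s\qquad\text{if $v,v'$ share a cell of level $s\le I$.}
\end{equation}
Suppose instead that $v,v'$ are separated by cut $s<I$, that is, they lie in different children of a cell of level $s+1$. A shortest path in $K$ between the portals of these children meets the bags between them in order. Hence
\begin{equation}\label{eq:host}
d_T(v,v')\le d(v,v')+6L_s+\err,
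\end{equation}
where $\err\ge0$ has expectation at most $L_s/B$, conditioned on all cuts and pivots.

\subsection{The Requests}

Fix a color $t$, and write $J=J_t$. For $1\le i<J$, let
\[
\phi_i(x)=\begin{cases}0&\text{if }x\le a_i/2,\\ \min\{x+a_i,\ a_{i+1}\}&\text{otherwise,}\end{cases}
\qquad\text{and let}\qquad
\phi_J(x)=\begin{cases}0&\text{if }x\le a_J/2,\\ x+a_J&\text{if }a_J/2<x\le10L_J,\\ \infty&\text{otherwise.}\end{cases}
\]
The color has up to three pools, each of budget $m_t$.
\begin{itemize}
\item The \emph{top pool} has a request $\phi_J$ at $q_J(p)$ for each $p\in X_t$.
\item If $J\ge2$, the \emph{middle pool} has a request $\phi_{J-1}$ at $q_{J-1}(p)$ for each $p\in X_t$.
\item If $J\ge3$, every block becomes a choice node with two alternatives, which differ only in their requests. If the block is \emph{off}, each of its clients of color $t$ has a request with constant value $a_{J-1}$ in the \emph{low pool}. If it is \emph{on}, each such client $p$ has requests $\phi_i$ at $q_i(p)$ for $1\le i\le J-2$, and these belong to no pool.
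\end{itemize}
The choice nodes enlarge the tree by a factor of $O(2^\ell)$. We set $u=L_0$ and $R=10L_I$. The depth is $O(\log^2n)$, and $(\log n/\eps)^{O(w)}\le f(\eps,\ell)\cdot n$ by the choice of $B$. So Lemma~\ref{lem:dp} gives the running time in Theorem~\ref{thm:minor}.

\begin{observation}
The menu is sound.
\end{observation}
\begin{proof}
Let $g_i(x)=\min\{x,a_{i+1}\}-\min\{x,a_i\}$ for $i<J$, and let $g_J(x)=\max\{x-a_J,0\}$. Then $x\le a_1+\sum_{i=1}^Jg_i(x)$. Since $d(p,q_i(p))\le a_i/2$, we have $\phi_i(d(q_i(p),C))\ge g_i(d(p,C))$. Also, $a_{J-1}\ge\sum_{i\le J-2}g_i(x)$ for all $x$.

So each of the three groups of requests pays for its function ($g_J$, $g_{J-1}$ or $\sum_{i\le J-2}g_i$) on at least $|X_t|-m_t$ clients. The groups may drop different clients. However, all three functions are nondecreasing, so each sum is smallest on the $|X_t|-m_t$ clients nearest to $C$. The terms $a_1$ add up to at most $na_1\le\eps U$.
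\end{proof}

\begin{lemma}\label{lem:request}
Let $v$ be a pivot of level $i$ and color $t$, let $c\in C^*$ be its nearest center, and let $x=d(v,c)$. Condition on everything up to the drawing of this pivot, and suppose that $v$ and $c$ are still in one cell. The payment of a request $\phi_i$ at $v$ satisfies the following.
\begin{enumerate}
\item If $x>\rho_i$ and $i<J$, its expectation is at most $\min\{a_{i+1},\ (1+O(\eps))x+O(L_i)\}$.
\item If $x\le\rho_i$, its expectation is $O(\eps x)$.
\item If $x\le\rho_{i-1}$ and $2\le i\le J-2$, its expectation is $O(\eps x/\log n)$.
\item If $i=J$ and $x\le3\sigma_J$, it is zero with probability $1-O(\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, the payment never exceeds $a_{i+1}=O(\eps L_{i+1})$. The cuts $s>i$ separate $v$ from $c$ with probability $O(x/L_{i+1})$, which contributes $O(\eps x)$. If they do not, then~\eqref{eq:samecell} and~\eqref{eq:host} bound the expected route length by $x+7L_i$.

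For the other cases, suppose that $x\le3\sigma_i$ and that no cut $s\ge i$ separates $v$ from $c$. By~\eqref{eq:samecell}, the payment is then finite. By~\eqref{eq:samecell} and~\eqref{eq:host}, it is zero unless cut $i-1$ separates the two points and $\err>a_i/10$. In that event, it is $O(\err)$. So this situation contributes at most
\begin{equation}\label{eq:small}
O(x/L_{i-1})\cdot O(L_{i-1}/B)=O(\eps x)
\end{equation}
to the expected payment.

Now let $x\le\rho_i$. If $i=J$, then no cut $s\ge i$ separates $v$ from $c$, by Lemma~\ref{lem:mcut}. If $i<J$, then only cuts $s\ge i+11$ can do so, and they contribute
\[
O(x/L_{i+11})\cdot a_{i+1}=O(\eps x/B^{10})=O(\eps x/\log n).
\]
Together with~\eqref{eq:small}, this proves the second item. In the third case, $v$ is also a pivot of level $i-1$. Cut $i-1$ then cannot separate $v$ from $c$, and the contribution~\eqref{eq:small} vanishes.

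In the last case, the cuts $s\ge J$ separate $v$ from $c$ with probability $O(\sigma_J/L_J)=O(\eps)$. If cut $J-1$ separates them, then $\Pr[\err>a_J/10]=O(\eps)$ by Markov's inequality.
\end{proof}

Let $\psi_i(x)$ be the best applicable bound among the first three items. For $x\le\rho_J$, we claim that
\begin{equation}\label{eq:psi}
\sum_{i=1}^J\psi_i(x)\le(1+O(\eps))x+O(L(x)).
\end{equation}
Indeed, the largest $i$ with $\rho_i<x$ contributes at most this much. The smaller indices contribute a geometric sum of values $a_{i+1}$, which is $O(L(x))$. Among the $O(\log n)$ larger indices, all but three fall under the third item.

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
We again verify the hypothesis of Observation~\ref{obs:goal}. If $J_t\ge2$, then $L(\lambda_t)=L_{J_t-1}$. By~\eqref{eq:offset} and Markov's inequality, with probability $1-O(\eps)$ we have $\lambda_t>2L_{J_t-1}$ for all such colors. Fix an offset $\beta$ with this property.

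Fix a color $t$, and write $J=J_t$ and $L=L_{J-1}$. If $J\ge2$, then every client of color $t$ with $d_p\le2L$ is an inlier by~\eqref{eq:inlier}. Moreover, every $p\in N_t$ with $d_p\ge L$ has $L(d_p)=L$.

\emph{Top pool.} Apply Lemma~\ref{lem:cover} to $q_J$ and $N=N_t$, declaring a pivot bad if its payment is nonzero. Pivots in $q_J(N^+)$ are within $3\sigma_J$ of $C^*$, so Lemma~\ref{lem:request}(4) applies. With probability $1-O(\eps)$, we can keep $|N_t|$ requests, each of which pays nothing or sits at a pivot in $N_t$. By Lemma~\ref{lem:unbiased}, the requests at pivots in $N_t$ pay at most $\sum_{p\in N_t}\psi_J(d_p)$ in expectation.

\emph{Middle pool.} Drop the requests of the optimal outliers. The pivot of an inlier with $d_p\ge L$ has distance between $L/2$ and $d_p+L$ from $C^*$. So its request has expected payment at most $\psi_{J-1}(d_p)+O(L)$. The other inliers have pivots within $2L$ of $C^*$. By Lemma~\ref{lem:unbiased}, their total expected payment is at most the sum of $\psi_{J-1}(d_p)$ over all $p\in X_t$ with $d_p\le2L$. The clients with $L\le d_p\le2L$ are counted twice, at an extra cost of $O(L)$ each. Thus the expected payment of the pool is at most
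\[
\sum_{p\in N_t}\big(\psi_{J-1}(d_p)+O(L(d_p))\big).
\]

\emph{Blocks.} Turn a block on if it contains a client $p\in X_t$ with $d_p\le L$. All its clients of color $t$ are then inliers. In the other blocks, drop the requests of the outliers. Each inlier there pays $a_{J-1}\le L=L(d_p)$.

Condition on everything up to cut $J-1$. Let $\chi_p$ indicate that $p$ and its nearest center lie in different blocks. By Lemmas~\ref{lem:unbiased} and~\ref{lem:request}, the requests of a level $i\le J-2$ have expected payment at most $\sum_{p\in N_t}(\psi_i(d_p)+a_{i+1}\chi_p)$. We have $\sum_{i\le J-2}a_{i+1}=O(\eps L)$, and $\E\chi_p=O(d_p/L)$ by Lemma~\ref{lem:mcut}. So the terms with $\chi_p$ contribute $O(\eps d_p)$ per inlier.

Let $\cE$ be the event that $\beta$ has the required property and the top pool succeeds for every color. It has probability $1-O(\eps)$. Adding the three bounds, and using~\eqref{eq:psi} and~\eqref{eq:offset}, we conclude that
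\[
\E[V\mathbf{1}_\cE]\le\sum_t\sum_{p\in N_t}\big((1+O(\eps))d_p+O(\E L(d_p))\big)\le(1+O(\eps))\opt.\qedhere
\]
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Centers Anywhere in Euclidean Space}

In a Euclidean space of fixed dimension, Theorem~\ref{thm:doubling} also holds when centers may be placed anywhere. Let $F$ consist of $X$ and an $\eps r$-net of $\ball(p,r)$, for all clients $p,p'$ and all radii $r=2^{-e}\|p-p'\|$ with $0\le e\le\lceil\log(n/\eps)\rceil$. Then $|F|\le f(\eps)\cdot n^{O(1)}$, and $X\cup F$ has bounded doubling dimension.

Consider an optimal cluster. We may assume that its center $c$ lies in its convex hull. Let $p$ be its client nearest to $c$, and let $p'$ be its client farthest from $p$, so that $\|c-p\|\le\|p-p'\|$. If $\|c-p\|\ge\eps\|p-p'\|/n$, some point of $F$ is within $2\eps\|c-p\|$ of $c$, and we move $c$ there. Otherwise, we move $c$ to $p$. In both cases, the $z$-norm of the cluster's distance vector grows by a factor of at most $1+2\eps$. In the second case, this uses $\|p-p'\|\le\|p-c\|+\|p'-c\|$.

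\subsection{Overlapping Colors and Constraints on the Centers}

\begin{corollary}
Fix $\ell$ and $\eps$. In the settings of Theorems~\ref{thm:doubling} and~\ref{thm:minor}, a $(1+\eps)$-approximation can be found in randomized polynomial time under either or both of the following changes.
\begin{enumerate}
\item Clients may have several colors, and one outlier set $Y$ must satisfy $|Y\cap X_t|\le m_t$ for all $t$.
\item The set of centers must satisfy a fixed number of linear equations and inequalities with polynomially bounded integer coefficients.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first change, split the clients into $2^\ell$ classes according to their sets of colors, and guess the number of outliers in each. For the second, add one counter per constraint to the dynamic program of Lemma~\ref{lem:dp}, and let $C^*$ be the constrained optimum. The solutions exhibited in both proofs open exactly $C^*$, so they satisfy the constraints.
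\end{proof}

This covers, for example, \textsc{Colorful Matroid Median}~\cite{AISX} for partition matroids with a fixed number of parts.

\subsection{The Dependence on the Number of Colors}\label{sec:lower}

Both algorithms run in time $f(\eps,\ell)\cdot n^{O(\ell)}$. A short reduction, in the spirit of the hardness results for colorful $k$-\textsc{Center}~\cite{AAKZ}, shows that the exponent must grow linearly with $\ell$.

\begin{theorem}\label{thm:lower}
Assume the randomized ETH. There is a constant $\gamma>0$ such that, for every sufficiently large fixed $\ell$, no randomized algorithm decides whether $\opt=0$ in time $O(n^{\gamma\ell})$. This holds for every $z$, even on the line, and hence rules out every finite approximation ratio in that time.
\end{theorem}
\begin{proof}
Take a $3$-CNF formula whose variables and clauses number $N$ in total. The textbook reduction to \textsc{Subset Sum}~\cite{CLRS} produces $2N$ numbers and a target, each with $N$ decimal digits, such that no subset sum involves a carry. Add $2N$ zeros, so that a solution may be required to use exactly $k=2N$ numbers.

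Split the digits into $\ell-1$ groups of at most $s=\lceil N/(\ell-1)\rceil$ digits, and let $W=\ell\cdot10^s$. This turns each number into a vector with $\ell-1$ coordinates. Append a last coordinate that makes the coordinate sum equal to $W$. Likewise, turn the target into a vector $(T_1,\dots,T_\ell)$ with coordinate sum $kW$.

Give each number its own facility on the line. At that facility, place as many clients of color $t$ as the $t$-th coordinate of its vector. Set $m_t=|X_t|-T_t$. If some $m_t$ is negative, the formula is unsatisfiable. Otherwise, $\opt=0$ if and only if some $k$ facilities hold at least $T_t$ clients of every color $t$. Any $k$ facilities hold exactly $kW$ clients, so all these inequalities must be equalities. Thus $\opt=0$ if and only if the formula is satisfiable.

The instance has size $O(N\ell\,10^s)$. An algorithm with running time $O(n^{\gamma\ell})$ would therefore decide satisfiability in time $10^{2\gamma N}N^{O(\gamma\ell+1)}$, in addition to the time needed to write down the instance. For small $\gamma$ and large $\ell$, this contradicts the randomized ETH by the sparsification lemma~\cite{IPZ}.
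\end{proof}

\section{Concluding Remarks}

For a fixed number of colors, we have shown that exact outlier budgets are compatible with approximation schemes. This holds for every fixed integer power of the distance in doubling metrics, and for the median objective in minor-free metrics.

The main case left open is \ckmeans\ in minor-free graphs. The choice of prices in Theorem~\ref{thm:doubling} needs a packing bound. The proof of Theorem~\ref{thm:minor} needs a payment of order $L$ to cancel a cut probability of order $d_p/L$, which fails for squared distances. Our functions $f$ also grow very quickly with $\ell$. It would be interesting to know whether time $f(\eps)\cdot(Mn)^{O(1)}$ is possible for an arbitrary number of colors.

\end{document}
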